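\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Divergence and Convergence of Online Neural Actor-Critic Algorithms on Continuous State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
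\maketitle

\begin{abstract}
We construct Markov decision processes on which the wide-network limit of the online neural actor-critic algorithm diverges. Lam, Sirignano and Wang proved that, on a finite state space, this limit converges under either a logarithmic or a power-law schedule of learning and exploration rates, and they asked for an extension to general state spaces. We show that the power-law result has no such extension. Our state space is an interval together with finitely many points, there are two actions, the data are $C^\infty$, and the networks have sigmoid units with Gaussian weights. Almost surely, the on-policy critic is unbounded, the actor switches forever between the best and the worst action at the initial state, and the policy gradient does not tend to zero. The growth exponent of the critic can be arbitrarily close to $1/2$, which is the largest possible. In contrast, we prove that the logarithmic schedule converges for all smooth data on a compact state space, under the same minorisation condition. This in turn fails if the reward is only continuous.
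\end{abstract}

\section{Introduction}

An online neural actor-critic algorithm trains two networks at once. The critic estimates the action-value function by temporal difference (TD) learning, and the actor uses this estimate to follow the policy gradient. Lam, Sirignano and Wang \cite{LSW} showed that, as the number of hidden units $\to\infty$, the two networks solve a system of ordinary differential equations (ODEs) driven by the neural tangent kernel (NTK). They then proved that the critic error and the policy gradient vanish as the training time $\to\infty$. They give two schedules for the actor's learning rate and the $\epsilon$-greedy exploration rate: a logarithmic one, and a power-law one with a much better convergence rate.

These theorems assume a finite state space, whereas the main reason to use a neural network is that the state space is large or continuous. The conclusion of \cite{LSW} asks for an extension to general state spaces. It points out that the Lyapunov function used for the critic contains the inverse of the NTK, which is unavailable in infinite dimensions.

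We show that the answer depends on the schedule. Under the power-law schedules both conclusions are false, even for $C^\infty$ data in one dimension (Theorem \ref{thm:power}). Under the logarithmic schedule both are true for $C^\infty$ data in any dimension (Theorem \ref{thm:log}), but the critic can diverge for a continuous reward (Theorem \ref{thm:cont}).

The usual causes of instability are absent from our example. The critic is trained on-policy and without noise, its equation is linear, and its kernel is universal. The Markov chain regenerates with probability at least $3/4$ at every step, and the same action is best in every state by a fixed margin. The divergence comes from extrapolation. As the policy improves, the critic's chain rarely returns to the initial state, and the value there is inferred from other states. The actor's chain restarts at the initial state, so the actor acts on this inferred value.

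\subsection{Literature Review}

\paragraph{Convergence of actor-critic algorithms}
The tabular ODE limit and the logarithmic schedule were studied by Wang and Sirignano \cite{WS}. The neural limit of \cite{LSW} was extended to other normalisations, with expansions in the width, by Georgoudios, Sirignano and Spiliopoulos \cite{GSS}. All three papers assume finitely many states. Results that allow more general spaces concern other algorithms, for example batch methods with projections and bounded distribution mismatch \cite{WCYW}, or entropy-regularised mirror descent with finitely many critic parameters \cite{ZSS}. We know of no earlier result, positive or negative, on the long-time behaviour of the system of \cite{LSW} with infinitely many states.

\paragraph{Counterexamples}
The classical examples of TD divergence use off-policy sampling \cite{Baird} or a specially built nonlinear approximator \cite{TVR}. Those of \cite{FA} combine a specially built approximator with a greedy policy. With finitely many linear features and fixed exploration, Gordon \cite{Gordon} showed that episodic on-policy TD control converges to a bounded region. On the actor's side, exact softmax policy gradient with linear features can converge to a suboptimal policy \cite{Lin}, but it improves monotonically and its gradient vanishes. In our example the approximator is the standard one, the critic is unbounded, and the expected reward does not converge.

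\paragraph{Extrapolation}
The closest idea is the misspecification amplification of Amortila, Cao and Krishnamurthy \cite{ACK}. They show, with a designed function class, that least squares can multiply a squared approximation error by the density ratio between test and training data. Extrapolation error is also a known difficulty in offline reinforcement learning \cite{FMP}, and the ill-conditioning of polynomial extrapolation is classical (see \cite{DT}). Here the approximation error is zero, the function class is not ours to design, and the algorithm produces the density ratio itself.

\subsection{Our Mathematical Approach}

Both directions rest on one estimate: the critic tracks any function that has moderate norm in the Hilbert space of the NTK and is close to the value function under the sampling distribution. It combines the contraction inequality of Tsitsiklis and Van Roy \cite{TVR} with the moving comparator of Zinkevich \cite{Zink}, and does not invert the kernel.

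For divergence we apply the estimate to a function that is very \emph{wrong} at the initial state. We add to the reward a small polynomial of high degree on a short interval near that state, and prove that the critic follows the continuation of this polynomial. The main difficulty is feedback, since a wrong critic changes the policy, which could bring the chain back to the initial state and repair the error. We exclude this by bounds on the actor that hold whatever the critic does at that state. A Baire category argument, as in the classical condensation of singularities, makes the failure recur forever.

For convergence we approximate smooth functions through polynomials, in the spirit of \cite{Mhaskar}. The error is a negative power of the logarithm of the norm, as is typical of smooth kernels \cite{SZ}. This suffices when the exploration rate is logarithmic. An energy estimate of the kind used for non-autonomous parabolic equations \cite{Lions} then gives convergence of the last iterate.

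\subsection{Organisation of the analysis}
Section \ref{s:setting} sets up the limit ODE and Section \ref{s:main} states the results. Section \ref{s:div} constructs the examples and Section \ref{s:conv} proves convergence. Three lemmas about the kernel are proved in Appendix \ref{s:kernel}.

\section{Actor-Critic Algorithms}\label{s:setting}

\subsection{Markov Decision Processes}

Consider a Markov decision process (MDP) $(\X,\A,p,\rho_0,r,\gamma)$ with a compact state space, a finite action space and $\gamma\in(0,1)$. We write $\xi=(x,a)\in\X\times\A\subset\R^d$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{assumption}\label{as:mdp}
There is a probability measure $\lambda$ on $\X$ with $\rho_0\le C\lambda$ and $p(dx'|\xi)=p(\xi,x')\lambda(dx')$, and:
\begin{itemize}
\item $r$ takes values in $[0,1]$ and is the restriction of a $C^\infty$ function on $\R^d$;
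\item $p(\cdot,x')$ is the restriction of a $C^\infty$ function, each derivative of which is bounded uniformly in $x'$;
\item there is an integer $n_0$ such that, from any pair $\xi$ and with uniformly random subsequent actions, the law of the state after $n_0$ transitions is at least $c\lambda$.
\end{itemize}
\end{assumption}

For finite $\X$ and uniform $\lambda$, smoothness is automatic and the last item is the minorisation condition of \cite[Assumption 2.7]{LSW}.

For a policy $g$, let $\bar V^g$ and $V^g$ be the state-value and action-value functions, and let $J(g)=\int\bar V^g\,d\rho_0$ and $J^*=\sup_g J(g)$. Let $\Pk_g$ be the transition operator of the state-action chain and $\pi^g$ its stationary law. Let $\nu^g=\sum_{n\ge0}\gamma^n\,\mathrm{Law}(x_n)$ be the state visiting measure from $\rho_0$. Then
\[
V^g=r+\gamma\Pk_gV^g=r+\gamma\int p(\cdot,x')\bar V^g(x')\,\lambda(dx').
\]
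With the supremum norm on policies, $g\mapsto\nu^g$ is Lipschitz in total variation, and $g\mapsto V^g$ is bounded and Lipschitz in every $C^j$ norm. Also $\nu^g\le C\lambda$.

Let $\bar\lambda$ be the product of $\lambda$ with counting measure on $\A$. If $g,g'\ge\eta/\#\A$, then $\Pk_g^{n_0}(\xi,\cdot)\ge c\eta^{n_0}\bar\lambda$, so $\Pk_g^{n_0}$ contracts total variation by a factor $1-c\eta^{n_0}$. The density of $\pi^g$ is $g(x,a)\int p(\xi,x)\pi^g(d\xi)$. It follows that
\begin{equation}\label{eq:pi}
c\eta^{n_0}\le\frac{d\pi^g}{d\bar\lambda}\le C,\qquad
\Big\|\frac{d\pi^g}{d\bar\lambda}-\frac{d\pi^{g'}}{d\bar\lambda}\Big\|_\infty\le C\eta^{-n_0}\norm{g-g'}_\infty .
\end{equation}

\subsection{The Limit ODE}

Both networks have the form $N^{-1/2}\sum_{i\le N}C^i\sigma(W^i\cdot\bar\xi)$, where $\sigma(z)=(1+e^{-z})^{-1}$ and $\bar\xi=(\xi,1)$ includes a bias coordinate. At initialisation the $W^i$ are independent copies of $W\sim\mathcal N(0,v_1I)$ with $v_1>0$. The $C^i$ are i.i.d., independent of the $W^i$, centred and bounded by $1$, and have a density and variance $v_2>0$. For small $v_1$ this meets the assumptions of \cite{LSW}. The NTK is
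\[
A(\xi,\xi')=\E\big[\sigma(W\cdot\bar\xi)\sigma(W\cdot\bar\xi')+v_2\,\sigma'(W\cdot\bar\xi)\sigma'(W\cdot\bar\xi')\,\bar\xi\cdot\bar\xi'\big].
\]
Let $\Hs$ be its reproducing kernel Hilbert space on $\R^d$. The feature map $\xi\mapsto(\sigma(W\cdot\bar\xi),\sqrt{v_2}\,\sigma'(W\cdot\bar\xi)\bar\xi)$ is smooth into $L^2$. Hence, with $C^j$ norms taken on any fixed cube,
\begin{equation}\label{eq:H}
\norm{h}_{C^j}\le C_j\norm{h}_\Hs,\qquad
\big\|\xi\mapsto\E[\Psi(W)\sigma(W\cdot\bar\xi)]\big\|_\Hs^2\le\E[\Psi(W)^2].
\end{equation}

The actor $P_t$ defines the policy $f_t=\mathrm{Softmax}(P_t)$ and the exploration policy $g_t=\eta_t/\#\A+(1-\eta_t)f_t$. Write $\pi_t=\pi^{g_t}$ and $\nu_t=\nu^{g_t}$, and let $\clip$ be the projection onto $[0,2/(1-\gamma)]$. For a fixed $\alpha>0$, the limit ODE of \cite{LSW}, with sums over states written as integrals, is
\begin{equation}\label{eq:ode}
\begin{aligned}
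\dot Q_t(\xi)&=\alpha\int A(\xi,\xi')\,\big(r+\gamma\Pk_{g_t}Q_t-Q_t\big)(\xi')\,\pi_t(d\xi'),\\
\dot P_t(\xi)&=\zeta_t\int\sum_{a'}g_t(x',a')\,\clip(Q_t(x',a'))\Big[A(\xi,(x',a'))-\sum_{a''}f_t(x',a'')A(\xi,(x',a''))\Big]\nu_t(dx').
\end{aligned}
\end{equation}
Here $P_0,Q_0$ are independent centred Gaussian fields with covariance $\Sigma(\xi,\xi')=v_2\E[\sigma(W\cdot\bar\xi)\sigma(W\cdot\bar\xi')]$. They have $C^\infty$ sample paths. Normalising $\nu_t$ to have mass one would change only constants below.

\paragraph{Choice of learning and exploration rates}
The two schedules of \cite{LSW} are
\begin{align}
\zeta_t&=(1+t)^{-1}, & \eta_t&=(1+\log^2(1+t))^{-1},\tag{L}\label{L}\\
\zeta_t&=(1+t)^{-\beta}, & \eta_t&=(1+t)^{-\varepsilon}.\tag{P}\label{P}
\end{align}
We call $\tau_t=1+\int_0^t\zeta_s\,ds$ the actor's clock. By \eqref{eq:pi} and \eqref{eq:H}, system \eqref{eq:ode} is a locally Lipschitz equation of linear growth for $(P_t-P_0,Q_t-Q_0)\in\Hs^2$. So it has a unique global solution, and $\norm{\dot P_t}_\Hs+\norm{\dot g_t}_\infty\le C\zeta_t$.

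By the policy gradient theorem \cite{Sutton}, the gradient of $P\mapsto J(\mathrm{Softmax}(P))$ along $\Hs$ is
\begin{equation}\label{eq:grad}
\nabla J(f)=\int\sum_af(x,a)\big(V^f(x,a)-\bar V^f(x)\big)A(\cdot,(x,a))\,\nu^f(dx).
\end{equation}
For finite $\X$, its norm is equivalent to the Euclidean norm of the gradient used in \cite{LSW}.

For finite $\X$, Theorem 3.3 of \cite{LSW} states that the width-$N$ networks after $\lfloor Nt\rfloor$ steps converge in law to \eqref{eq:ode}, as processes on bounded time intervals. Theorems 3.5 and 3.7 there give $Q_t-V^{f_t}\to0$ and $\nabla J(f_t)\to0$ under \eqref{L}, and under \eqref{P} if
\begin{equation}\label{eq:adm}
\frac{n_0+1}{n_0+2}<\beta<1,\qquad \beta+\min\{\beta-n_0\varepsilon,\varepsilon\}>1.
\end{equation}
Like these last two theorems, our results are statements about the ODE \eqref{eq:ode}.

\section{Main Results}\label{s:main}

The parameters $\alpha,\gamma,v_1,v_2$ are arbitrary and fixed.

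\begin{theorem}[Divergence under power-law schedules]\label{thm:power}
Let $n_0\ge5$ and $0<\omega<(n_0-4)/2$. Use \eqref{P} with
\begin{equation}\label{eq:range}
0<1-\beta<\min\{\varepsilon,1/(n_0+1)\},
\end{equation}
which holds for every schedule satisfying \eqref{eq:adm}. There is an MDP satisfying Assumption \ref{as:mdp} with this $n_0$, with $\X\subset\R$, $\A=\{-1,+1\}$ and $\rho_0=\delta_0$, for which the following hold almost surely.
\begin{enumerate}
\item[(i)] For both actions $a$,
\[
\limsup_{t\to\infty}\frac{Q_t(0,a)}{t^{(1-\beta)\omega}}=+\infty,\qquad
\liminf_{t\to\infty}\frac{Q_t(0,a)}{t^{(1-\beta)\omega}}=-\infty .
\]
\item[(ii)] For both actions $a$, $\limsup_t f_t(0,a)=1$. Moreover $\limsup_tJ(f_t)=J^*$ and $\liminf_tJ(f_t)\le J^*-1/3$.
\item[(iii)] $\limsup_t\norm{\nabla J(f_t)}_\Hs>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence under the logarithmic schedule]\label{thm:log}
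Let Assumption \ref{as:mdp} hold with any $n_0$, and use \eqref{L}. Almost surely, for every $j$,
\[
\norm{Q_t-V^{g_t}}_{L^2(\bar\lambda)}=O\big((\log t)^{-j}\big),\qquad
\norm{Q_t-V^{f_t}}_{L^2(\bar\lambda)}=O(\eta_t),\qquad
\norm{\nabla J(f_t)}_\Hs\to0 .
\]
\end{theorem}

\begin{theorem}[Continuous rewards]\label{thm:cont}
Let $n_0\ge5$ and $0<\omega<(n_0-4)/2$, and use \eqref{L}. There is an MDP with $\rho_0=\delta_0$ that satisfies Assumption \ref{as:mdp}, except that $r$ is only continuous, and for which $Q_t(0,a)/(\log t)^\omega$ is almost surely unbounded above and below as $t\to\infty$, for each action $a$.
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item Lemma \ref{lem:track} gives $\norm{Q_t}_\infty=O(\sqrt t)$ on every MDP. Under \eqref{eq:adm}, the exponent $(1-\beta)\omega$ can be any positive number below $(n_0-4)/(2n_0+4)$, which tends to $1/2$ with $n_0$. So $1/2$ is exactly the worst-case growth exponent over these schedules.
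\item The critic diverges at an atom of $\lambda$ and of $\rho_0$. It therefore diverges in every $L^q(\bar\lambda)$ and in every stronger norm.
\item The examples are generic, in the sense of Baire, in the family of Section \ref{ss:family}.
\end{itemize}
\end{remark}

\section{Divergence of the Limit ODE}\label{s:div}

\subsection{A Tracking Estimate for the Critic}

The first lemma holds for any bounded reward and either schedule. We write $\norm{\cdot}_{\pi_t}$ for the norm of $L^2(\pi_t)$.

\begin{lemma}\label{lem:track}
Let $t\mapsto h_t-Q_0$ be a Lipschitz path in $\Hs$ on $[0,T]$. Then, with $C$ depending only on $\alpha$ and $\gamma$,
\[
\sup_{t\le T}\norm{Q_t-h_t}_\Hs^2+\int_0^T\norm{Q_t-h_t}_{\pi_t}^2dt
\le C\Big(\norm{Q_0-h_0}_\Hs+\int_0^T\norm{\dot h_t}_\Hs\,dt\Big)^2+C\int_0^T\norm{h_t-V^{g_t}}_{\pi_t}^2dt .
\]
In particular, the choice $h_t=Q_0$ gives $\norm{Q_t}_\infty=O(\sqrt t)$.
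\end{lemma}

\begin{proof}
The reproducing property and the Bellman equation give, for $v\in\Hs$,
\begin{equation}\label{eq:weak}
\langle\dot Q_t,v\rangle_\Hs=-\mathfrak a_t(Q_t-V^{g_t},v),\qquad
\mathfrak a_t(u,v):=\alpha\langle(I-\gamma\Pk_{g_t})u,v\rangle_{\pi_t}.
\end{equation}
Since $\pi_t$ is stationary, $\Pk_{g_t}$ has norm at most one on $L^2(\pi_t)$. So $u_t=Q_t-h_t$ satisfies
\[
\frac12\frac{d}{dt}\norm{u_t}_\Hs^2\le-\alpha(1-\gamma)\norm{u_t}_{\pi_t}^2+2\alpha\norm{u_t}_{\pi_t}\norm{h_t-V^{g_t}}_{\pi_t}+\norm{u_t}_\Hs\norm{\dot h_t}_\Hs .
\]
Integrate, bound $\norm{u_t}_\Hs$ in the last term by its supremum, and apply Young's inequality to the last two terms.
\end{proof}

\subsection{A Family of MDPs}\label{ss:family}

In the rest of this section the schedule is either \eqref{L}, or \eqref{P} with \eqref{eq:range}. In both cases
\begin{equation}\label{eq:sched}
\int_0^\infty\zeta_t\eta_t\,dt<\infty,\qquad \eta_t\le\frac C{\tau_t},\qquad \tau_t\le C(1+t)^{1/6},\qquad \int_0^\infty\frac{\zeta_t\,dt}{\sqrt{1+t}}<\infty .
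\end{equation}
Put $m=n_0-1\ge4$. Since $2\omega<m-3$, we can fix $\iota\in(0,1/100)$ so small that
\begin{equation}\label{eq:iota}
\vartheta:=m-3-2\omega-(6m+21)\iota>0,\qquad\text{and, under \eqref{P},}\quad(1-\beta)\vartheta>6\iota .
\end{equation}

Let $\A=\{-1,+1\}$, $\rho_0=\delta_0$ and $\X=[0,\ell]\cup\{y_1,\dots,y_m\}$. We call the points $y_j$ \emph{gates}, and we set $y_{m+1}=0$. Every pair other than the $(y_j,-1)$ leads to $y_1$. For a probability density $\mu$ on $[0,\ell]$, let
\[
p(\cdot\,|\,y_j,-1)=\tfrac34\delta_{y_1}+\tfrac14\delta_{y_{j+1}}\quad(j\ne2),\qquad
p(\cdot\,|\,y_2,-1)=\tfrac34\delta_{y_1}+\tfrac18\delta_{y_3}+\tfrac18\mu(x)\,dx .
\]
At the gates, $r(y_j,+1)=1$ and $r(y_j,-1)=0$. On $[0,\ell]$ we require $r(\cdot,+1)\in[2/3,1]$ and $r(\cdot,-1)\in[0,1/3]$. Starting from $y_1$, it takes two consecutive plays of $-1$ to enter $(0,\ell]$, and $m$ to return to $0$.

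We use three sets of such pairs $(\mu,r)$.
\begin{itemize}
\item $\mathfrak F_0$ consists of the pairs in $L^1\times C^0$.
\item $\mathfrak F$ consists of the pairs in $C^\infty\times C^\infty$ for which $\mu$ and all its derivatives vanish at $0$.
\item $\mathfrak D\subset\mathfrak F$ consists of the pairs for which $\mu$ vanishes near $0$ and $r(\cdot,\pm1)$ are polynomials with values in the interiors of the two ranges.
\end{itemize}
The first two are complete metric spaces in their own topologies, and $\mathfrak D$ is dense in both.

Every pair in $\mathfrak F$ satisfies Assumption \ref{as:mdp} with $\lambda$ proportional to $\mu(x)dx+\sum_{j\le m+1}\delta_{y_j}$. Indeed, $p$ is locally constant in $\xi$. Also, the chain can move to $y_1$ in one step, wait there, and then reach any part of $\lambda$ at step $m+1=n_0$.

Write $b_j=b_j(t)=g_t(y_j,-1)$, and let $\bar\pi_t$ be the state marginal of $\pi_t$. The balance equations give, uniformly over $\mathfrak F_0$,
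\begin{equation}\label{eq:weights}
\begin{gathered}
\bar\pi_t(\{y_j\})\asymp b_1\cdots b_{j-1}\quad(1\le j\le m+1),\qquad \bar\pi_t(dx)\asymp b_1b_2\,\mu(x)\,dx\ \text{ on }(0,\ell],\\
\nu_t(\{0\})\asymp\nu_t(\{y_1\})\asymp1,\qquad \nu_t\le C\bar\pi_t\ \text{ on }\X\setminus\{0\}.
\end{gathered}
\end{equation}
All transitions share mass $3/4$ at $y_1$, so $\operatorname{osc}\bar V^g\le1+\frac14\operatorname{osc}\bar V^g$, that is, $\operatorname{osc}\bar V^g\le4/3$. Hence for every policy $g$ and state $x$,
\begin{equation}\label{eq:value}
V^g(x,+1)-V^g(x,-1)\ge\frac13,\qquad V^g=r+q_0(g)+\sum_{j=1}^mq_j(g)\one_{(y_j,-1)},
\end{equation}
where the numbers $q_j(g)$ are bounded and Lipschitz in $g$, uniformly over $\mathfrak F_0$.

It remains to choose $\ell$ and the gates. The difference of the actor's two outputs is driven by the kernel
\[
K(x,x')=\sum_{a,a'\in\A}aa'A((x,a),(x',a')).
\]
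Put $\kappa(x)=K(x,0)/K(0,0)$ and $K^\perp(x,x')=K(x,x')-\kappa(x)K(0,x')$. We fix $\X$ as in the next lemma.

\begin{lemma}\label{lem:geom}
There are $\ell\in(0,1]$ and distinct $y_1,\dots,y_m\ge3$ such that, for all $x,x'\in\X$ and $j\le m$:
\begin{enumerate}
\item[(a)] $K(x,x')>0$ and $K^\perp(y_1,y_1)>0$;
\item[(b)] $|\kappa(x)-\one_{\{x\le\ell\}}|\le\iota$ and $|K(x,y_1)/K(y_1,y_1)-\one_{\{x>\ell\}}|\le\iota$;
\item[(c)] $\kappa(y_j)\ge(1-\iota)\kappa(y_1)$ and $K^\perp(y_j,x')\ge(1-\iota)K^\perp(y_1,x')\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{a:geom}.
\end{proof}

We also need a supply of comparators for Lemma \ref{lem:track}.

\begin{definition}
A function $G$ on $\X\times\A$ is \emph{tame} if there are $G^{[T]}\in\Hs$, $T\ge1$, with $\sup_{\X\times\A}|G^{[T]}-G|\le1/T$ and $\norm{G^{[T]}}_\Hs\le C_sT^s$ for every $s>0$.
\end{definition}

\begin{lemma}\label{lem:tame}\leavevmode
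\begin{enumerate}
\item[(a)] Fix an integer $k\ge0$ and a bounded range for $x_0,x_1$. For all large $\Lambda$ and each $a_0\in\A$, some element of $\Hs$ of norm at most $e^{C\sqrt\Lambda}$ equals $(x_1-x)^ke^{-\Lambda(x-x_0)^2}\one_{\{a=a_0\}}$ on $\R\times\A$.
\item[(b)] If $G(\cdot,\pm1)$ are polynomials on $[0,\ell]$, with any values at the gates, then $G$ is tame.
\item[(c)] $Q_0$ is almost surely tame.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{a:tame}.
\end{proof}

From now on we fix a smooth initial condition with $Q_0$ tame. Constants may depend on it.

\subsection{A Priori Bounds for the Actor}

Define
\begin{gather*}
L_t(x)=P_t(x,+1)-P_t(x,-1),\qquad F_t(x)=f_t(x,+1)f_t(x,-1),\\
\Delta_t(x)=\clip(Q_t(x,+1))-\clip(Q_t(x,-1)).
\end{gather*}
Then $F_t\asymp e^{-|L_t|}$ and $F_t(x)\le\min_ag_t(x,a)$. With two actions, \eqref{eq:ode} gives
\begin{equation}\label{eq:L}
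\dot L_t(x)=\zeta_t\int K(x,x')F_t(x')\Delta_t(x')\,\nu_t(dx')+O(\zeta_t\eta_t).
\end{equation}
The contribution of the initial state to $L_t(0)$ is
\[
z_t=K(0,0)\int_0^t\zeta_sF_s(0)\Delta_s(0)\,\nu_s(\{0\})\,ds .
\]
The next lemma shows that the gates close at nearly the rate $1/\tau_t$ familiar from exact softmax policy gradient \cite{Mei}. Its proof does not use the sign of $\Delta_t(0)$.

\begin{lemma}\label{lem:actor}
Let $(\mu^\circ,r^\circ)\in\mathfrak D$. There are $c_0,c,C>0$ such that, for every $(\mu,r)\in\mathfrak F_0$ with $\norm{r-r^\circ}_\infty\le c_0$ and every $t\ge0$,
\[
\max_jb_j(t)\le C\tau_t^{-1+6\iota},\qquad \min_\xi g_t(\xi)\ge c\,\tau_t^{-1-6\iota},\qquad |L_t(0)-z_t|\le3\iota\log\tau_t+C .
\]
\end{lemma}

\begin{proof}
The constants below do not depend on $c_0$, $\mu$ or $r$.

\emph{Step 1: the critic is accurate on average.} For $T\ge1$ define the comparator
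\begin{equation}\label{eq:comp}
h_t^T=Q_0-Q_0^{[T]}+(r^\circ)^{[T]}+q_0(g_t)1^{[T]}+\sum_{j=1}^mq_j(g_t)\one_{(y_j,-1)}^{[T]} .
\end{equation}
By \eqref{eq:value}, Lemma \ref{lem:tame} and $\norm{\dot g_t}_\infty\le C\zeta_t$, for every $s>0$,
\begin{equation}\label{eq:compbd}
\norm{h^T_t-V^{g_t}+r-r^\circ}_\infty\le\frac CT,\qquad
\norm{Q_0-h_0^T}_\Hs+\int_0^T\norm{\dot h^T_t}_\Hs\,dt\le C_sT^s\tau_T .
\end{equation}
The function $r-r^\circ$ vanishes off $[0,\ell]$, and $\bar\pi_t([0,\ell])\le Cb_1b_2$. Lemma \ref{lem:track} therefore gives
\[
\int_0^T\norm{Q_t-V^{g_t}}_{\pi_t}^2dt\le C\sqrt{1+T}+Cc_0^2\int_0^Tb_1b_2\,dt
\]
for all $T\ge0$ (use $h^1$ when $T<1$). Since $\zeta$ decreases, integration by parts and \eqref{eq:sched} yield
\begin{equation}\label{eq:wreg}
\int_0^T\zeta_t\norm{Q_t-V^{g_t}}_{\pi_t}^2dt\le C+Cc_0^2U_T,\qquad U_T:=\int_0^T\zeta_tb_1b_2\,dt .
\end{equation}
Let $t^*=\inf\{t:c_0^2U_t\ge1\}$. Until the end of Step 3 we work on $[0,t^*)$, where \eqref{eq:wreg} is at most $C$.

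\emph{Step 2: all other states push towards the action $+1$.} Put $\tilde\Delta_t=\max\{\Delta_t,1/6\}$. The map $\clip$ is $1$-Lipschitz and fixes the values of $V^{g_t}$. So by \eqref{eq:value}, if $\tilde\Delta_t(x)\ne\Delta_t(x)$, then $|Q_t-V^{g_t}|(x,a)>1/12$ for some $a$. With $F_t\le\min_ag_t$ and \eqref{eq:weights}, this gives
\[
\int_{\X\setminus\{0\}}F_t\,|\tilde\Delta_t-\Delta_t|\,d\nu_t\le C\norm{Q_t-V^{g_t}}_{\pi_t}^2 .
\]
Integrating \eqref{eq:L} and using \eqref{eq:sched} and \eqref{eq:wreg}, we obtain
\begin{equation}\label{eq:decomp}
L_t(x)=\kappa(x)z_t+\int K(x,x')Z_t(dx')+O(1),\qquad
Z_t(dx'):=\one_{\{x'\ne0\}}\int_0^t\zeta_sF_s(x')\tilde\Delta_s(x')\,\nu_s(dx')\,ds .
\end{equation}
The measures $Z_t$ are positive and increase with $t$.

\emph{Step 3: the gates close.} Let $M_t=z_t+\int K(0,x')Z_t(dx')$. Then \eqref{eq:decomp} reads
\begin{equation}\label{eq:schur}
L_t(x)=\kappa(x)M_t+\int K^\perp(x,x')Z_t(dx')+O(1).
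\end{equation}
In particular $L_t(0)=M_t+O(1)$. As $K>0$, we have $\dot M_t\ge\dot z_t\ge-C\zeta_te^{-|M_t|}$, so $\frac d{dt}\sinh M_t\ge-C\zeta_t$. For $s\le t$ this gives $-C\tau_t\le\sinh M_s\le\sinh M_t+C\tau_t$, and hence
\begin{equation}\label{eq:M}
M_t\ge-\log\tau_t-C,\qquad \sup_{s\le t}|M_s|\le M_t+2\log\tau_t+C .
\end{equation}

Let $Y_t=\int K^\perp(y_1,x')Z_t(dx')$ and $\kappa_1=\kappa(y_1)\in(0,\iota]$, so that $L_t(y_1)=\kappa_1M_t+Y_t+O(1)$. By Lemma \ref{lem:geom}(a) and (c), $Y\ge0$ and
\[
\dot Y_s\ge c\,\zeta_sF_s(y_1)\ge c\,\zeta_se^{-\kappa_1|M_s|-Y_s}.
\]
Integrating and using \eqref{eq:M} gives $e^{Y_t}\ge c\,\tau_t^{1-2\kappa_1}e^{-\kappa_1M_t}$. Thus $L_t(y_1)\ge(1-2\iota)\log\tau_t-C$. For the other gates, \eqref{eq:schur}, \eqref{eq:M} and Lemma \ref{lem:geom}(b) and (c) give
\[
L_t(y_j)\ge(1-\iota)L_t(y_1)+\big(\kappa(y_j)-(1-\iota)\kappa_1\big)M_t-C\ge(1-4\iota)\log\tau_t-C .
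\]
So $b_j\le e^{-L_t(y_j)}+\eta_t\le C\tau_t^{-1+4\iota}$. It follows that $U_t\le C_1$ on $[0,t^*)$, with $C_1$ independent of $c_0$. Choosing $c_0^2C_1<1$ forces $t^*=\infty$.

\emph{Step 4: no action becomes too rare.} By \eqref{eq:weights} and $F_t(y_2)\le b_2$, we have $Z_t(\X\setminus\{y_1\})\le CU_t\le C$. Put $w_t=K(y_1,y_1)Z_t(\{y_1\})$ and $S_t=\sup_{s\le t}(|z_s|+w_s)$. By \eqref{eq:decomp} and Lemma \ref{lem:geom}(b), for $s\le t$,
\begin{equation}\label{eq:S}
|L_s(x)-z_s|\le\iota S_t+C\quad(x\in[0,\ell]),\qquad |L_s(y_j)-w_s|\le\iota S_t+C\quad(j\le m).
\end{equation}
Hence $|\dot z_s|\le C\zeta_se^{\iota S_t-|z_s|}$ and $\dot w_s\le C\zeta_se^{\iota S_t-w_s}$. Integrating shows that $|z_s|$ and $w_s$ are at most $\log\tau_t+\iota S_t+C$. Therefore $S_t\le3\log\tau_t+C$. Now \eqref{eq:S} gives the third claim and $\sup_\X|L_t|\le(1+6\iota)\log\tau_t+C$. The second claim follows from $g_t\ge F_t$.
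\end{proof}

\subsection{A Small Perturbation that Misleads the Critic}

\begin{proposition}\label{prop:pert}
Let $(\mu^\circ,r^\circ)\in\mathfrak D$, $\varsigma\in\{-1,+1\}$ and $j\ge0$. There are deterministic pairs $(\mu^T,r^T)\in\mathfrak F$ that converge to $(\mu^\circ,r^\circ)$ as $T\to\infty$, in $L^1\times C^0$ under \eqref{L} and in $C^j\times C^j$ under \eqref{P}, with the following property. Almost surely, the solutions for the MDPs $(\mu^T,r^T)$ satisfy:
\begin{enumerate}
\item[(a)] for every large $T$ there is $t\in[T/2,T]$ with $\varsigma a\,Q_t(0,a)>\tau_t^\omega$ for both actions $a$;
\item[(b)] under \eqref{P}, $f_T(0,\varsigma)\to1$ and $f_T(y_1,+1)\to1$ as $T\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the perturbation.} Take $k=1$ under \eqref{L}, and an integer $k>2(j+1)/((1-\beta)\iota)$ under \eqref{P}. Write $\tau=\tau_T$ and set
\[
B=4\tau^\omega,\qquad\varrho=\tau^{-\iota},\qquad\Gamma=T\tau^{-m+6m\iota},\qquad D=\Gamma^{-1/(2k+1)},\qquad\delta=D(\varrho/B)^{1/k}.
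\]
We shall change the reward by about $\varrho$ on the interval $I=[D,D+\delta]$, and the critic at $0$ will move by about $B$. Under \eqref{P} we have $(m+2)(1-\beta)<1$. So for both schedules and large $T$,
\begin{equation}\label{eq:Gamma}
\int_0^T\tau_t^{-m+6m\iota}dt\le C\Gamma,\qquad\Gamma\ge T^c\tau^2,\qquad T^{-2/k}\le\delta\le D/2,\qquad D\le T^{-c}.
\end{equation}
Define
\[
\varphi(x,a)=\varsigma aB\,(1-x/D)^ke^{-\Lambda x^2},\qquad\Lambda=C_2\log T .
\]
The support of $\mu^\circ$ and the gates are bounded away from $0$. We choose the deterministic constant $C_2$ so that $|\varphi|\le1/T$ on them. By Lemma \ref{lem:tame}(a) we may regard $\varphi$ as an element of $\Hs$. Since $D^{-2k}=D\Gamma$, for large $T$,
\begin{equation}\label{eq:phi}
\norm{\varphi}_\Hs^2\le B^2D^{-2k}e^{C\sqrt{\log T}}\le B^2\Gamma .
\end{equation}

Fix a smooth probability density $\psi$ supported in $[0,1]$, and a smooth function $\chi$ supported in $[-1,2]$ and equal to $1$ on $[0,1]$. With $\hat x=(x-D)/\delta$, put
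\[
\mu^T=(1-\varrho)\mu^\circ+\varrho\,\delta^{-1}\psi(\hat x),\qquad r^T=r^\circ+\chi(\hat x)\varphi .
\]
Note that $\varphi=\varsigma a\varrho(-\hat x)^ke^{-\Lambda x^2}$. So the distance from $(\mu^\circ,r^\circ)$ is $O(\varrho)$ in $L^1\times C^0$, and $O(\varrho\delta^{-j-1})$ in $C^j\times C^j$. Under \eqref{P} the latter is $O(T^{-(1-\beta)\iota+2(j+1)/k})$, which tends to $0$. For large $T$ the pair lies in $\mathfrak F$ and Lemma \ref{lem:actor} applies to it.

\emph{Step 2: the critic tracks the wrong function.} Let $h_t=h_t^T+\varphi$, with $h_t^T$ from \eqref{eq:comp}. By \eqref{eq:compbd},
\[
h_t-V^{g_t}=(1-\chi(\hat x))\varphi+O(1/T).
\]
This equals $\varsigma aB+O(1/T)$ at $(0,a)$, and it is $O(1/T)$ on the rest of the support of $\pi_t$. By \eqref{eq:weights} and Lemma \ref{lem:actor}, $\bar\pi_t(\{0\})\le C\tau_t^{-m+6m\iota}$. Lemma \ref{lem:track}, with \eqref{eq:compbd}, \eqref{eq:Gamma} and \eqref{eq:phi}, shows that $u_t=Q_t-h_t$ satisfies
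\begin{equation}\label{eq:u}
\sup_{t\le T}\norm{u_t}_\Hs^2+\int_0^T\norm{u_t}_{\pi_t}^2dt\le CB^2\Gamma .
\end{equation}

\emph{Step 3: extrapolation from $I$ to $0$.} Let $\norm{\cdot}_I$ be the $L^2$ norm for the density $\delta^{-1}\psi(\hat x)$. Let $G$ be the Taylor polynomial of degree $k$ of $u_t(\cdot,a)$ at $D$. By \eqref{eq:H}, $|u_t(x,a)-G(x)|\le C|x-D|^{k+1}\norm{u_t}_\Hs$. By equivalence of norms, the coefficients of $G$ in the variable $\hat x$ are at most $C\norm{G}_I$, so $|G(0)|\le C(D/\delta)^k\norm{G}_I$. Combining these bounds with \eqref{eq:u},
\begin{equation}\label{eq:extrap}
|u_t(0,a)|\le C(D/\delta)^k\norm{u_t(\cdot,a)}_I+CD^{k+1}\norm{u_t}_\Hs\le\frac{CB}{\varrho}\norm{u_t(\cdot,a)}_I+CB\sqrt D .
\end{equation}

Call $t\in[0,T]$ \emph{exceptional} if $|u_t(0,a)|>B/2$ for some $a$. For large $T$, \eqref{eq:extrap} then gives $\norm{u_t(\cdot,a)}_I\ge c\varrho$. By \eqref{eq:weights} and the lower bound in Lemma \ref{lem:actor},
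\[
\norm{u_t}_{\pi_t}^2\ge c\,b_1b_2\,\big(\min_\xi g_t(\xi)\big)\,\varrho^3\ge c\,\tau^{-3-21\iota}.
\]
So by \eqref{eq:u}, the exceptional times have Lebesgue measure at most
\begin{equation}\label{eq:exc}
CB^2\Gamma\tau^{3+21\iota}\le CT\tau^{-\vartheta}=o(T).
\end{equation}
At every other time in $[0,T]$ we have $\varsigma aQ_t(0,a)\ge B/2-C>\tau^\omega$ for both $a$. This proves (a).

\emph{Step 4: the actor follows the critic.} Assume \eqref{P}. At non-exceptional times $\varsigma\Delta_t(0)=2/(1-\gamma)$, and at all times $|\Delta_t(0)|\le2/(1-\gamma)$. The last bound of Lemma \ref{lem:actor} gives
\[
c\,\tau^{-3\iota}\le F_t(0)\cosh z_t\le C\tau^{3\iota}\qquad(t\le T).
\]
Since $\zeta$ decreases, \eqref{eq:exc} shows that its integral over the exceptional times is at most $C\tau^{1-(1-\beta)\vartheta}$. Integrating the derivative of $\sinh(\varsigma z_t)$ gives
\[
\sinh(\varsigma z_T)\ge c\,\tau^{1-3\iota}-C\tau^{1+3\iota-(1-\beta)\vartheta}.
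\]
The first term dominates by \eqref{eq:iota}. Hence $\varsigma L_T(0)\ge(1-6\iota)\log\tau-C\to\infty$. Finally $f_T(y_1,+1)\to1$, because $b_1(T)\to0$ and $\eta_T\to0$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:power} and \ref{thm:cont}}

We work in $\mathfrak F$ under \eqref{P} and in $\mathfrak F_0$ under \eqref{L}. For $n\ge1$ and $\varsigma=\pm1$, let $E_{n,\varsigma}$ be the event that
\begin{itemize}
\item at some time $t>n$, $\varsigma aQ_t(0,a)>\tau_t^\omega$ for both $a$; and
\item under \eqref{P}, at some time $t'>n$, both $f_{t'}(0,\varsigma)$ and $f_{t'}(y_1,+1)$ exceed $1-1/n$.
\end{itemize}
The right-hand side of \eqref{eq:ode} is locally Lipschitz in $(P,Q)$ and in $(\mu,r)\in L^1\times C^0$. By Gronwall's inequality, the solution at a fixed time is continuous in $(\mu,r)$. So for each initial condition, $E_{n,\varsigma}$ holds on an open set of pairs. By Fatou's lemma,
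\[
\mathcal O_{n,\varsigma}=\{(\mu,r):\mathbb P(E_{n,\varsigma})>1-1/n\}
\]
is open. By Proposition \ref{prop:pert}, it meets every neighbourhood of every point of $\mathfrak D$, so it is dense. By Baire's theorem, $\bigcap_{n,\varsigma}\mathcal O_{n,\varsigma}$ is dense. Fix a pair in it. The events $E_{n,\varsigma}$ decrease in $n$, so almost surely they all occur.

We have $\tau_t\asymp t^{1-\beta}$ under \eqref{P} and $\tau_t\asymp\log t$ under \eqref{L}. Running the construction with a slightly larger $\omega$ therefore proves Theorem \ref{thm:power}(i) and Theorem \ref{thm:cont}.

For (ii), note that
\[
J(f)=\sum_af(0,a)r(0,a)+\gamma\bar V^f(y_1),\qquad J^*=r(0,+1)+\frac\gamma{1-\gamma},
\]
and that $\bar V^f(y_1)\to1/(1-\gamma)$ as $f(y_1,+1)\to1$. Along the times $t'$ with $\varsigma=+1$, $J$ tends to $J^*$. Along those with $\varsigma=-1$, it tends to $J^*-r(0,+1)+r(0,-1)\le J^*-1/3$.

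For (iii), continuity gives arbitrarily large times $t$ with $f_t(0,+1)=1/2$. By \eqref{eq:grad},
\[
\norm{\nabla J(f_t)}_\Hs^2=\iint K(x,x')\,\mathfrak m(dx)\,\mathfrak m(dx'),\qquad
\mathfrak m(dx)=F_t(x)\big(V^{f_t}(x,+1)-V^{f_t}(x,-1)\big)\nu^{f_t}(dx).
\]
The measure $\mathfrak m$ is positive by \eqref{eq:value}, and $\mathfrak m(\{0\})\ge1/12$ at these times. Since $K>0$, the double integral is at least $K(0,0)/144$. \qed

\begin{remark}[Finite MDPs and finite networks]
For smooth $r$, the right-hand side of \eqref{eq:ode} depends on $\mu$ only through integrals of functions that are Lipschitz in $x$, locally uniformly in $(P,Q)$. So on bounded time intervals the solution is continuous under weak convergence of $\mu$. Given $n$, we can therefore replace $\mu$ in Theorem \ref{thm:power} by a measure with finite support in $(0,\ell]$ and keep the following behaviour. With probability above $1-1/n$, before some fixed time, the critic exceeds $n$ and $f_t(0,+1)$ falls from above $1-1/n$ to below $1/n$ at least $n$ times. This is a finite MDP with the same $n_0$ and the same reward function. By \cite[Theorem 3.3]{LSW}, the algorithm itself behaves in this way at every large width.
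\end{remark}

\section{Convergence of the Limit ODE}\label{s:conv}

We now prove Theorem \ref{thm:log}. Fix a smooth initial condition, use \eqref{L}, and write $\norm{\cdot}$ for the norm of $L^2(\bar\lambda)$.

\begin{lemma}\label{lem:approx}
For all $j,n\ge1$ there is a linear map $\Pi_n:C^j\to\Hs$ with
\[
\sup_{\X\times\A}|\Pi_nG-G|\le C_jn^{-j}\norm{G}_{C^j},\qquad\norm{\Pi_nG}_\Hs\le e^{C_jn^2}\norm{G}_{C^j}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{a:approx}.
\end{proof}

\subsection{Critic Convergence}

Put $u_t=Q_t-V^{g_t}$. Apply Lemma \ref{lem:track} with $h_t=Q_0+\Pi_n(V^{g_t}-Q_0)$ and $n=\lfloor c\sqrt{\log T}\rfloor$. The path $t\mapsto V^{g_t}$ has speed $O(\zeta_t)$ in $C^j$. So for $c=c(j)$ small and $T$ large,
\[
\int_0^T\norm{u_t}_{\pi_t}^2dt\le Ce^{2C_jn^2}\tau_T^2+CTn^{-2j}\le CT(\log T)^{-j}.
\]
By \eqref{eq:pi}, passing from $\pi_t$ to $\bar\lambda$ costs only a fixed power of $\log T$. Hence
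\begin{equation}\label{eq:avg}
\mathcal I_T:=\int_0^T\norm{u_t}^2dt=O\big(T(\log T)^{-j}\big)\qquad\text{for every }j.
\end{equation}

To pass to the last iterate we estimate the velocity of the critic. Let $\bar\eta=\eta_T^{n_0}$. By \eqref{eq:pi} and the boundedness of $p$, the forms $\mathfrak a_t$ in \eqref{eq:weak} satisfy, for $s,t\in[T/2,T]$,
\[
\mathfrak a_t(v,v)\ge c\bar\eta\norm{v}^2,\qquad|\mathfrak a_t(u,v)|\le C\norm{u}\norm{v},\qquad
|(\mathfrak a_t-\mathfrak a_s)(u,v)|\le\frac{C|t-s|}{\bar\eta T}\norm{u}\norm{v}.
\]
Also $\norm{\dot u_t-\dot Q_t}\le C/T$ there. By \eqref{eq:weak}, $\dot Q$ is locally Lipschitz in $\Hs$, and $\norm{\dot Q_t}_\Hs^2\le C\norm{u_t}\norm{\dot Q_t}$. Differentiating \eqref{eq:weak}, taking $v=\dot Q_t$ and applying Young's inequality gives, for almost every $t\in[T/2,T]$,
\[
\frac d{dt}\norm{\dot Q_t}_\Hs^2\le-c\bar\eta\norm{\dot Q_t}^2+\frac{C(1+\norm{u_t}^2)}{\bar\eta^3T^2}.
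\]
Let $R\le T/4$ and $\chi_t=(t-T+2R)/R$. Multiply by $\chi_t^2$ and integrate by parts over $[T-2R,T]$:
\[
c\bar\eta\int\chi_t^2\norm{\dot Q_t}^2dt\le\frac CR\int\chi_t\norm{u_t}\norm{\dot Q_t}\,dt+\frac{C(R+\mathcal I_T)}{\bar\eta^3T^2}.
\]
Young's inequality now gives $\int_{T-R}^T\norm{\dot Q_t}^2dt\le C\bar\eta^{-4}(\mathcal I_T/R^2+R/T^2)$. Therefore
\[
\norm{u_T}^2\le\frac{2\mathcal I_T}R+2R\int_{T-R}^T\norm{\dot u_t}^2dt\le C\bar\eta^{-4}\Big(\frac{\mathcal I_T}R+\frac{R^2}{T^2}\Big).
\]
Take $R=T(\log T)^{-j}$ and use \eqref{eq:avg} with exponent $3j$. Then $\norm{u_T}^2=O((\log T)^{8n_0-2j})$ for every $j$, which is the first claim. The second follows from $\norm{V^{g_t}-V^{f_t}}_\infty\le C\eta_t$.

\subsection{Actor Convergence}

Once the critic is controlled, the argument follows the pattern of \cite{WS,LSW}. Compare \eqref{eq:ode} with \eqref{eq:grad}, using $\nu_t\le C\lambda$ and $\clip(V^{f_t})=V^{f_t}$. This gives
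\[
\norm{\dot P_t-\zeta_t\nabla J(f_t)}_\Hs\le C\zeta_t\big(\eta_t+\norm{Q_t-V^{f_t}}\big)\le C\zeta_t\eta_t .
\]
Since $\nabla J$ is bounded, $\frac d{dt}J(f_t)\ge\zeta_t\norm{\nabla J(f_t)}_\Hs^2-C\zeta_t\eta_t$. As $J$ is bounded and $\int\zeta_t\eta_t\,dt<\infty$, the function $\norm{\nabla J(f_t)}_\Hs^2$ is integrable in the clock $\tau_t$. It is also Lipschitz in this clock, because \eqref{eq:grad} is Lipschitz in $f$. Since $\tau_t\to\infty$, it tends to zero. \qed

\section{Conclusion}

On a continuous state space, the two schedules of \cite{LSW} behave differently. A sigmoid critic learns a smooth function with an error smaller than any power of $1/\log t$. This is enough when all visiting probabilities stay above a power of $1/\log t$. Under a power-law schedule they decay polynomially, and extrapolation can turn a small smooth feature of the reward into an unbounded error that reverses the policy.

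Several questions remain. Our examples do not cover $n_0\le4$, or power-law schedules with $\varepsilon\le1-\beta$; the latter lie outside \eqref{eq:adm}. Theorem \ref{thm:log} gives stationarity of the actor and makes no claim of optimality. We have also not proved the large-width limit on an infinite state space.

\appendix
\section{Properties of the Neural Tangent Kernel}\label{s:kernel}

\subsection{Proof of Lemma \ref{lem:geom}}\label{a:geom}

Fix $x,x'\ge0$. Let $(U,U')$ be centred Gaussian with variances $v_1(x^2+2)$ and $v_1(x'^2+2)$ and covariance $v_1z$. Put $e_i(z)=\E[\sigma^{(i)}(U)\sigma^{(i)}(U')]$ and $\Theta(z)=e_0(z)+v_2ze_1(z)$. Since $\bar\xi\cdot\bar\xi'=xx'+aa'+1$,
\[
K(x,x')=2\big[\Theta(xx'+2)-\Theta(xx')\big].
\]
Gaussian integration by parts gives $e_i'=v_1e_{i+1}$, so $\Theta'=(v_1+v_2)e_1+v_1v_2ze_2$. Clearly $e_1>0$. The function $\sigma''$ is odd, and negative on $(0,\infty)$. For $z,u,u'>0$, the density of $(U,U')$ is larger at $(u,u')$ than at $(u,-u')$. Hence $e_2(z)>0$ for $z>0$, and so $\Theta'(z)>\Theta'(0)>0$. In particular $K>0$ on $[0,\infty)^2$.

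The variance of $U'$ has derivative zero at $x'=0$, and $K(0,\cdot)$ is even. So for $y>0$,
\begin{equation}\label{eq:slope}
K^\perp(y,0)=0,\qquad\partial_{x'}K^\perp(y,0)=2y\big[\Theta'(2)-\Theta'(0)\big]>0,
\end{equation}
where $\Theta$ is taken at $(x,x')=(y,0)$.

As $y\to\infty$, $\sigma'(U)$ and $\sigma''(U)$ tend to $0$ in $L^1$, so $K(y,0)\to0$. One coordinate of the feature map gives, for $y\ge1$,
\[
K(y,y)\ge v_2y^2\,\E\big[(\sigma'(yW_1+W_3+W_2)-\sigma'(yW_1+W_3-W_2))^2\big]\ge cy .
\]
Here we restricted to the event that $yW_1+W_3$ and $W_2$ both lie in $[1,2]$, which has probability at least $c/y$.

Choose $y_1\ge4$ with $K(y_1,0)\le\frac\iota2\min\{K(0,0),K(y_1,y_1)\}$. Then $K^\perp(y_1,y_1)>0$. By \eqref{eq:slope}, $K^\perp(y,x')/x'$ extends to a continuous function that is positive at $(y_1,0)$. All the claims now follow by continuity, for $\ell$ small and $y_2,\dots,y_m$ close to $y_1$. \qed

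\subsection{Proof of Lemma \ref{lem:tame}}\label{a:tame}

(a) Let $G(x)=(x_1-x)^ke^{-\Lambda(x-x_0)^2}$. For $w\ge1$ define the real function
\[
G_w(v)=\frac1{2\pi}\int_{-\pi}^\pi G(v+iy/w)\,dy .
\]
At frequency $s$, its Fourier transform is that of $G$ times $\sinh(\pi s/w)/(\pi s/w)$. The reciprocal of this factor is the Fourier transform of the logistic density $w\sigma'(w\,\cdot)$. Hence, integrating by parts,
\[
G(x)=\int w\sigma'(w(x-v))G_w(v)\,dv=\int\sigma(wx+b)\,G_w'(-b/w)\,\frac{db}w .
\]
Now $W\cdot\bar\xi=W_1x+X_a$ with $X_a=W_3+aW_2$, and $W_1,X_{+1},X_{-1}$ are independent. Let $\mathsf n$ be the density of $(W_1,X_{a_0})$, let $w_0=\Lambda^{1/4}$, and put
\[
\Psi(w,b)=\one_{[w_0,w_0+1]}(w)\,\frac{G_w'(-b/w)}{w\,\mathsf n(w,b)} .
\]
Then $\E[\Psi(W_1,X_{a_0})\sigma(W_1x+X_a)]$ equals $G(x)$ if $a=a_0$. It equals $0$ otherwise, because $\int G_w'=0$.

For $w\in[w_0,w_0+1]$ we have
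\[
|G_w'(v)|\le C\Lambda(1+|v|)^{k+1}e^{\pi^2\sqrt\Lambda-\Lambda(v-x_0)^2},\qquad
\frac1{\mathsf n(w,-wv)}\le Ce^{C\sqrt\Lambda(1+v^2)}.
\]
Using $v^2\le2(v-x_0)^2+2x_0^2$, we get $\E\Psi^2\le e^{C\sqrt\Lambda}$ for large $\Lambda$. Apply \eqref{eq:H}.

(b) By (a) with $k=0$ and $x_0=y_j$, the indicator of $(y_j,a_0)$ is approximated within $e^{-c\Lambda}$ at norm $e^{C\sqrt\Lambda}$. Next let $G$ be a polynomial and $\phi_\Lambda(x)=\sqrt{\Lambda/\pi}\,e^{-\Lambda x^2}$. On polynomials of degree at most $\deg G$, convolution with $\phi_\Lambda$ tends to the identity. So for large $\Lambda$, $G=\tilde G_\Lambda*\phi_\Lambda$ for a polynomial $\tilde G_\Lambda$ with bounded coefficients. The function $(\tilde G_\Lambda\one_{[-1,2]})*\phi_\Lambda$ is within $Ce^{-c\Lambda}$ of $G$ on $[0,\ell]$, and of $0$ at the gates. By (a) and Minkowski's inequality, its product with $\one_{\{a=a_0\}}$ is represented in $\Hs$ with norm at most $e^{C\sqrt\Lambda}$. Take $\Lambda=C\log(2T)$ and use linearity.

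(c) Let $\mathcal G_n$ consist of the pairs whose state is a gate or a multiple of $\ell/n$. Let $h_n$ be the conditional mean of $Q_0$ given its values on $\mathcal G_n$. It agrees with $Q_0$ on $\mathcal G_n$. Its squared norm in the Hilbert space of $\Sigma$ is chi-squared with at most $\#\mathcal G_n$ degrees of freedom. Since $A-\Sigma$ is positive semidefinite, $\E\norm{h_n}_\Hs^2\le Cn$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\norm{h_n}_\Hs\le Cn^2$ for all $n$. The function $Q_0-h_n$ vanishes on the grid, so the Lagrange remainder formula on $j$ neighbouring grid points gives
\[
\sup_{\X\times\A}|Q_0-h_n|\le C_jn^{-j}\norm{Q_0-h_n}_{C^j}\le C_jn^{2-j}\qquad\text{for every }j .
\]
Take $Q_0^{[T]}=h_n$ for the least $n$ that makes the error at most $1/T$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}\label{a:approx}

Fix a cube containing $\X\times\A$ and use the variables $e^{\xi_1},\dots,e^{\xi_d}$ on it. Jackson's theorem gives a polynomial of degree at most $n$ in each of these variables, depending linearly on $G$, with uniform error at most $C_jn^{-j}\norm{G}_{C^j}$. Expanding in Chebyshev polynomials shows that its coefficients have absolute sum at most $e^{C_jn}\norm{G}_{C^j}$. Its monomials are the functions $e^{w\cdot\xi}$ with $w\in\{0,\dots,n\}^d$.

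For $b\ge n$ we have $|e^b\sigma(w\cdot\xi-b)-e^{w\cdot\xi}|\le e^{2w\cdot\xi-b}$. Let $\mathcal B$ be the ball of radius $e^{-2b}$ about $(w,-b)$, so that $\mathbb P(W\in\mathcal B)\ge e^{-Cb^2}$. The function $e^b\,\E[\sigma(W\cdot\bar\xi)\mid W\in\mathcal B]$ is within $e^{Cn-b}$ of $e^{w\cdot\xi}$ on the cube. By \eqref{eq:H} its norm is at most $e^{Cb^2}$. Replace each monomial by this function, with $b$ a large multiple of $n$. The extra error is then at most $e^{-n}\norm{G}_{C^j}$. \qed

\end{document}
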